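\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpartir,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\imp}{\supset}
\newcommand{\defn}{\triangleq}
\newcommand{\ind}{\stackrel{\mu}{=}}
\newcommand{\coind}{\stackrel{\nu}{=}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\sub}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\LDIN}{\ensuremath{\mathrm{LD}^{\mu\nabla}}}
\newcommand{\LDF}{\ensuremath{\mathrm{LD}^{\mu\nu\nabla}}}
\newcommand{\LDO}[1]{\ensuremath{\mathrm{LD}^{\Omega}_{#1}}}
\newcommand{\HA}{\ensuremath{\mathsf{HA}}}
\newcommand{\Ar}{\ensuremath{\mathsf{A}}}
\newcommand{\M}{\ensuremath{\mathsf{M}}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\der}{\mathit{der}}
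\newcommand{\lob}{\mathit{lob}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\CONS}{\mathrm{CONS}}
\newcommand{\case}[1]{\par\medskip\noindent\underline{\emph{#1}}:\ }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Self-verification and its limits for\\ weakly stratified logics of definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak stratification allows a logic of definitions to accept predicates, such as logical relations, that occur negatively in their own bodies. Guermond proved it consistent with nabla quantification and induction, and raised the possibility of formalizing this theorem in the logic itself. G\"odel's theorem does not immediately forbid this, because the logic is a family of theories whose stratification is checked from outside. We determine how much of the theorem can be formalized in this way.

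We consider finite theories whose inductive and co-inductive predicates are strictly stratified, with no mutual recursion between the two kinds. The depth of a theory is the number of strata of these predicates, not counting the natural numbers. Provability refers to finite derivations, and stratification is expressed by an accessibility predicate. For every $n$, the statement that all weakly stratified theories of depth at most $n$ are consistent is provable in a strictly stratified theory of depth $n+1$, and so in the present logic of Abella. The theories covered may use co-induction and nominal abstraction. The same statement is provable in no weakly stratified theory of depth at most $n$. Hence no member of the family proves the consistency theorem for the whole family, although the consistency of each member is provable at depth $0$.
\end{abstract}

\section{Introduction}

In a logic of definitions \cite{MM00}, atomic formulas receive their meaning from clauses. A clause can be used to prove its head from its body, or to analyze a hypothesis by cases. Clauses marked as inductive or co-inductive also come with a rule for reasoning by invariants. Figure~\ref{fig:red} shows a typical use, the reducibility predicate for the simply typed lambda calculus as encoded in \cite{GN25}.

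\begin{figure}[h]
\begin{align*}
\mathit{sn}\ M &\ind \forall u.\ \mathit{step}\ M\ u\imp \mathit{sn}\ u\\
\mathit{red}\ \mathit{unit}\ M &\defn \mathit{sn}\ M\\
\mathit{red}\ (\mathit{arr}\ A\ B)\ M &\defn \forall u.\ \mathit{red}\ A\ u\imp \mathit{red}\ B\ (\mathit{app}\ M\ u)
\end{align*}
\caption{Strong normalization and reducibility}
\label{fig:red}
\end{figure}

The logic $\mc G$ \cite{GMN11}, on which the Abella proof assistant \cite{Abella14} is based, rejects the last clause because $\mathit{red}$ occurs in an antecedent. Tiu \cite{Tiu12} showed that such clauses are safe if ordinal levels can be given to ground atoms so that the level never rises from head to body and drops in antecedents. This condition is called \emph{weak} (or \emph{ground}) \emph{stratification}. Guermond \cite{Gue26} combined it with the nabla quantifier and strictly stratified inductive definitions, and proved that the resulting logic \LDIN\ is consistent.

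At the end of that paper, Guermond considers formalizing the proof inside the logic itself, and makes two observations. The first is that his proof would need a stronger form of induction, since it uses a new inductive definition at every ordinal level. The second is that there is no evident G\"odelian obstacle. Indeed, suppose that a theory $T$ proves that all stratified theories are consistent. To obtain its own consistency, $T$ must still prove that it is stratified. This is a well-foundedness statement, which the user establishes outside the logic and which $T$ need not prove.

In this work we settle the question for the consistency theorem. We do so for a logic \LDF\ that also has co-induction and nominal abstraction, the two features of $\mc G$ left open in \cite{Gue26}. Call a finite set of definitions \emph{admissible} if it is weakly stratified, its inductive and co-inductive predicates are strictly stratified, and the two kinds are not mutually recursive. Its \emph{depth} is the number of strata of these predicates, apart from $\nat$. Let $\CONS_n$ be the sentence saying that every admissible theory of depth at most $n$ is consistent, with well-foundedness expressed by accessibility. A theory \emph{proves} a sentence if the sentence has a finite derivation, the kind that a proof assistant can check. We show the following.

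\begin{enumerate}
\item Every admissible theory is consistent (Theorem~\ref{thm:con}), and $\CONS_n$ is provable in a \emph{strictly} stratified theory of depth $n+1$ (Theorem~\ref{thm:upper}). Thus $\mc G$ as it stands can verify its extension by weak stratification, one depth at a time and uniformly in the ordinal levels.
\item No admissible theory of depth at most $n$ proves $\CONS_n$, whatever weakly stratified clauses it contains (Theorem~\ref{thm:lower}). So no admissible theory proves the consistency theorem for all depths. This remains true if both the theory and the theorem are restricted to \LDIN.
\item For each admissible theory, some admissible theory of depth $0$ proves its consistency (Corollary~\ref{cor:turing}).
\end{enumerate}

Our main contribution is the matching pair of bounds in the first two items. For the upper bound we avoid reducibility altogether. Weakly stratified predicates are handled by a direct cut admissibility argument, in which the levels are used for a single transfinite induction and never for a recursion. Inductive and co-inductive predicates are handled by Buchholz's $\Omega$-rule \cite{BFPS81} and its dual. For the lower bound we show that an admissible theory containing arithmetic and accessibility has an admissible extension of the same depth that \emph{proves its own admissibility}. The extension uses a L\"ob-style argument to turn the external check of stratification into a theorem. G\"odel's theorem then applies to the extension.

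Section~\ref{sec:logic} defines \LDF. Section~\ref{sec:examples} gives examples, including the arithmetic in which $\CONS_n$ is stated. Section~\ref{sec:ground} introduces a sequence of ground logics, and Section~\ref{sec:cut} eliminates their cuts. Section~\ref{sec:interp} interprets \LDF\ in them and deduces consistency. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:related} discusses related work.

\section{The logic \LDF}
\label{sec:logic}

We describe in turn the syntax, the definitions, the rules and the stratification condition. The presentation follows \cite{Gue26}, with the additional features taken from \cite{GMN08,GMN11}.

\subsection{Syntax}

A \emph{term type} is a simple type that does not contain the type $o$ of formulas. A \emph{signature} consists of finitely many base types, constants of term types, and predicate symbols whose arguments have term types. Every term type also has infinitely many \emph{nominal constants}, so no term type is empty. Terms are simply typed $\lambda$-terms up to $\alpha\beta\eta$-conversion. Formulas are built from atoms by $\top,\bot,\wedge,\vee,\imp$ and the quantifiers $\forall,\exists,\nabla$ over term types. An expression is \emph{ground} if it has no free variables. It may still contain nominal constants, and the set of these is its \emph{support}.

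We write $F\approx F'$ if a type-preserving permutation of nominal constants takes $F$ to $F'$. Substitutions may contain nominal constants. As in \cite{GMN11}, we put
\[
F\sub\theta := (\pi F)\theta,
\]
where $\pi$ is a permutation that moves $\supp(F)$ away from $\supp(\theta)$. Up to $\approx$, the result does not depend on $\pi$, or on the values of $\theta$ outside the free variables of $F$.

\subsection{Definitions}

A \emph{fixed-point clause} has the form $\nabla\vec z.\,H\defn B$, where $H$ is an atom and neither $H$ nor $B$ contains nominal constants. The list $\vec z$ may be empty. The other free variables are the \emph{clause variables}. Let $A$ be an atom over a variable context $\mc X$. A formula $B'$ is a \emph{body} of $A$ if
\[
A=H\rho[\vec c/\vec z]\qquad\text{and}\qquad B'=B\rho[\vec c/\vec z]
\]
for some clause, some substitution $\rho$ of terms over $\mc X$ for its clause variables, and some distinct nominal constants $\vec c$ outside $\supp(\rho)$. When we speak of the bodies of a ground atom, $\mc X$ is empty. Heads need not be patterns. Nominal abstraction is the relation defined by the clause $\nabla\vec z.\,\mathit{abs}\ F\ (F\,\vec z)\defn\top$.

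An \emph{inductive clause} has the form $p\,\vec x\ind B\,p\,\vec x$, and a \emph{co-inductive clause} has the form $p\,\vec x\coind B\,p\,\vec x$. The operator $B$ is closed and contains neither $p$ nor nominal constants. We call $B\,p\,\vec t$ the \emph{unfolding} of $p\,\vec t$.

We reserve a type $\mathit{nt}$, constants $z:\mathit{nt}$ and $s:\mathit{nt}\to\mathit{nt}$, and two predicates on $\mathit{nt}$. When present, these predicates have exactly the clauses
\[
\eq\ X\ X\defn\top,\qquad\qquad \nat\ x\ind \eq\ x\ z\vee\exists y.\ \eq\ x\ (s\,y)\wedge\nat\ y .
\]
The inductive and co-inductive predicates other than $\nat$ are called \emph{ranked}, as are their atoms.

\begin{definition}[Theory]
A \emph{theory} consists of a signature, a finite set of clauses, and a positive integer $r(p)$, the \emph{stratum}, for every ranked predicate $p$. Each predicate has either a single inductive or co-inductive clause, or any number of fixed-point clauses. The \emph{depth} of the theory is its largest stratum, or $0$ if it has no ranked predicates.
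\end{definition}

A theory \emph{contains} another if it has all of its symbols and gives its predicates exactly the same clauses.

\subsection{Inference rules}

Sequents have the form $\mc X;\Gamma\vdash C$, where $\mc X$ lists the eigenvariables. We take the usual intuitionistic rules for $\top,\bot,\wedge,\vee,\imp$, together with weakening, contraction, multicut and the rules of Figure~\ref{fig:rules}. An \emph{invariant} $S$ is a closed term of the type of $p$ without nominal constants.\footnote{This is the convention of $\mc G$, and the word ``closed'' in \cite{Gue26} must be read in the same way. Otherwise, with $p\,x\ind\top$, the invariant $\lambda x.\,\eq\ x\ n\imp\bot$ would refute the provable atom $p\ n$.}

\begin{figure}[ht]
\begin{mathpar}
\inferrule*[right={Ax\ \ $(F\approx F')$}]{ }{\mc X;F\vdash F'}\and
\inferrule*[right=$\forall\mc L$]{\mc X;\Gamma,D[t/x]\vdash C}{\mc X;\Gamma,\forall x.D\vdash C}\and
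\inferrule*[right=$\forall\mc R$]{\mc X,y;\Gamma\vdash D[y\,\vec c/x]}{\mc X;\Gamma\vdash\forall x.D}\and
\inferrule*[right=$\exists\mc L$]{\mc X,y;\Gamma,D[y\,\vec c/x]\vdash C}{\mc X;\Gamma,\exists x.D\vdash C}\and
\inferrule*[right=$\exists\mc R$]{\mc X;\Gamma\vdash D[t/x]}{\mc X;\Gamma\vdash\exists x.D}\and
\inferrule*[right=$\nabla\mc L$]{\mc X;\Gamma,D[a/x]\vdash C}{\mc X;\Gamma,\nabla x.D\vdash C}\and
\inferrule*[right=$\nabla\mc R$]{\mc X;\Gamma\vdash D[a/x]}{\mc X;\Gamma\vdash\nabla x.D}\and
\inferrule*[right=$\Delta\mc L$]{\{\mc Z;\Gamma\sub\theta,B'\vdash C\sub\theta\}_{(\mc Z,\theta,B')\in U}}{\mc X;\Gamma,A\vdash C}\and
\inferrule*[right=$\Delta\mc R$]{\mc X;\Gamma\vdash B'}{\mc X;\Gamma\vdash A}\and
\inferrule*[right=$\mu\mc L$]{\vec x;B\,S\,\vec x\vdash S\,\vec x\\ \mc X;\Gamma,S\,\vec t\vdash C}{\mc X;\Gamma,p\,\vec t\vdash C}\and
\inferrule*[right=$\mu\mc R$]{\mc X;\Gamma\vdash B\,p\,\vec t}{\mc X;\Gamma\vdash p\,\vec t}\and
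\inferrule*[right=$\nu\mc L$]{\mc X;\Gamma,B\,p\,\vec t\vdash C}{\mc X;\Gamma,p\,\vec t\vdash C}\and
\inferrule*[right=$\nu\mc R$]{\vec x;S\,\vec x\vdash B\,S\,\vec x\\ \mc X;\Gamma\vdash S\,\vec t}{\mc X;\Gamma\vdash p\,\vec t}
\end{mathpar}
\caption{Rules of \LDF. Here $t$ is a term over $\mc X$, $y\notin\mc X$, $\vec c$ lists $\supp(D)$, and $a$ is a nominal constant outside $\supp(D)$. The predicate of $A$ is neither inductive nor co-inductive. In $\Delta\mc R$, $B'$ is a body of $A$. In $\Delta\mc L$, $U$ is a case analysis of $A$.}
\label{fig:rules}
\end{figure}

In $\Delta\mc L$, each $\theta$ substitutes terms over $\mc Z$ for $\mc X$, and $B'$ is a formula over $\mc Z$. The set $U$ is a \emph{case analysis} of $A$ if, for every ground substitution $\delta$ for $\mc X$ and every body $E$ of $A\sub\delta$, there are $(\mc Z,\theta,B')\in U$ and a ground substitution $\delta'$ for $\mc Z$ such that
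\begin{equation}
\label{eq:cases}
B'\sub{\delta'}\approx E,\qquad\text{and}\qquad F\sub\theta\sub{\delta'}\approx F\sub\delta\quad\text{for all $F$ over $\mc X$.}
\end{equation}
If $U$ contains all substitutions $\theta$ with all bodies of $A\sub\theta$, this holds with $\theta=\delta$. In \LDIN, heads have no $\nabla$, and $U$ uses all substitutions of empty support. Then (\ref{eq:cases}) holds too. Rename $A$ away from $\supp(\delta)$, replace the constants of $\supp(\delta)$ by new variables in both $\delta$ and $\rho$, and let $\delta'$ put the constants back. So the derivations of \LDIN\ are derivations of \LDF.

Derivations are well-founded trees, and they may branch infinitely at $\Delta\mc L$. A proof assistant instead computes $U$ by unification. We therefore fix a primitive recursive procedure which, given $\mc X$, $A$ and the clauses for the predicate of $A$, either fails or returns a finite set $U$. We assume two things about it.
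\begin{itemize}
\item Heyting arithmetic \HA\ proves that every returned set is a case analysis.
\item It returns the cases given by most general unifiers whenever the heads have no $\nabla$, and the arguments of $A$ and of the heads are built from $z$, $s$ and variables of type $\mathit{nt}$.
\end{itemize}
First-order unification is the simplest such procedure. Our results hold for any choice. A derivation is \emph{finite} if every $\Delta\mc L$ in it uses the set returned by the procedure. A theory \emph{proves} $F$ if $\vdash F$ has a finite derivation in it.

\subsection{Stratification}

From now on ground formulas are identified up to $\approx$. Each is an implication, a ranked atom, or one of the following.
\begin{itemize}
\item The \emph{conjunctive} formulas are $\top$, $B\wedge C$, $\forall x.C$ and $\nabla x.C$.
\item The \emph{disjunctive} formulas are $\bot$, $B\vee C$, $\exists x.C$ and the atoms that are not ranked.
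\end{itemize}
The formulas $\top$ and $\bot$ have no \emph{components}. The components of $B\wedge C$ and $B\vee C$ are $B$ and $C$. Those of $\forall x.C$ and $\exists x.C$ are the ground instances $C[t/x]$. The only component of $\nabla x.C$ is $C[a/x]$ with $a\notin\supp(C)$. The only component of an inductive or co-inductive atom is its unfolding. The components of any other atom are its bodies. All these notions respect $\approx$.

We make the ground formulas into a graph. There is a \emph{positive edge} from each formula to each of its components, and from $A\imp B$ to $B$. For ranked $p$ there is also a positive edge from $p\,\vec t$ to the unfolding of \emph{every} ground atom $p\,\vec u$. There is a \emph{negative edge} from $A\imp B$ to $A$. We write $G\prec F$ if $G$ is reached from $F$ by zero or more positive edges followed by one negative edge.

\begin{definition}[Admissibility]
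A theory is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(S1)] The relation $\prec$ is well founded.
\item[(S2)] If a path leads from a ranked atom $p\,\vec t$ to a ranked atom $q\,\vec u$, then $r(q)\le r(p)$. The inequality is strict if the path contains a negative edge, or if one of $p,q$ is inductive and the other co-inductive.
\end{enumerate}
\end{definition}

Since no type is empty, every atom occurring in a ground formula has a ground instance that is reachable from that formula. So (S2) implies that a ranked $p$ is \emph{strictly positive} in its unfolding, meaning that it does not occur inside an antecedent.

The next lemma identifies admissibility with the condition of \cite{Gue26}. A \emph{level assignment} gives an ordinal to each ground atom. It extends to compound formulas by $\lvl(A\imp B)=\max(\lvl(A)+1,\lvl(B))$, and by the supremum over components in the other cases. It \emph{weakly stratifies} a theory if it is constant on each inductive or co-inductive predicate, and $\lvl(A)\ge\lvl(E)$ for every atom $A$ and every component $E$ of $A$.

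\begin{lemma}[Level lemma]
\label{lem:level}
A theory satisfies (S1) if and only if some level assignment weakly stratifies it. If it satisfies (S1) and has $m$ ranked predicates, all inductive, then (S2) holds for some choice of strata at most $m$.
\end{lemma}
\begin{proof}
Under a weak stratification, positive edges do not raise the level and negative edges lower it. This gives (S1). Conversely, put $\lvl(F)=\sup\{\lvl(G)+1\mid G\prec F\}$. This function obeys the equations for compound formulas and does not increase along positive edges. It is constant on a ranked predicate, since all its atoms have the same edges, and it is $0$ on $\nat$.

For the second claim, write $p\sqsupseteq q$ if a path leads from an atom of $p$ to an atom of $q$. This is a preorder, again because all atoms of a ranked predicate have the same edges. Let $r(p)$ be the number of ranked $q$ with $p\sqsupseteq q$. If a path from $p$ to $q$ has a negative edge, then $q\not\sqsupseteq p$, since otherwise $\prec$ would have a cycle. Hence $r(q)<r(p)$ in that case.
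\end{proof}

A theory is \emph{strictly stratified} if its predicates can be ordered so that the bodies for each $p$ mention only earlier predicates and, strictly positively, $p$ itself. This is the condition imposed in $\mc G$. It implies (S1), as one sees by giving the predicates sufficiently large finite levels in that order.

\section{Examples}
\label{sec:examples}

The first example illustrates depth. The others supply the language in which a theory can speak about the family.

\subsection{Reducibility}

In Figure~\ref{fig:red}, let $\mathit{step}$ be an inductive predicate defined without implications or other ranked predicates. Give it level $0$ and stratum $1$, and give $\mathit{sn}$ level $1$ and stratum $2$. Give $\mathit{red}\ A\ M$ the size of $A$ as its level, where every term has size at least $1$. The resulting theory is admissible and has depth $2$. The infinitely many levels of $\mathit{red}$ add nothing to the depth.

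\subsection{Arithmetic and accessibility}

Let $\Ar_0$ be the theory of depth $0$ consisting of $\eq$, $\nat$ and the clauses
\begin{align*}
\mathit{plus}\ z\ Y\ Y&\defn\top, & \mathit{plus}\ (s\,X)\ Y\ (s\,Z)&\defn\mathit{plus}\ X\ Y\ Z,\\
\mathit{times}\ z\ Y\ z&\defn\top, & \mathit{times}\ (s\,X)\ Y\ Z&\defn\exists w.\ \mathit{times}\ X\ Y\ w\wedge\mathit{plus}\ w\ Y\ Z.
\end{align*}
We regard formulas of \HA\ as formulas of $\Ar_0$ by replacing functions with their graphs and restricting quantifiers to $\nat$. Restricted quantifiers are written $\forall^N$ and $\exists^N$. The following facts are standard.

\begin{lemma}[Arithmetic lemma]
\label{lem:arith}
A theory containing $\Ar_0$ proves the theorems of \HA. Let $p\,\vec x\ind B\,p\,\vec x$ be a strictly positive clause of the theory, and let $\varphi(\vec x,\vec y)$ have no nominal constants. Then the theory proves
\[
\forall\vec y.\ \mathrm{Cl}(\vec y)\imp\forall\vec x.\ p\,\vec x\imp\varphi,
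\qquad\text{where}\quad
\mathrm{Cl}(\vec y):=\forall\vec x.\ B\,(\lambda\vec x.\,p\,\vec x\wedge\varphi)\,\vec x\imp\varphi .
\]
\end{lemma}
\begin{proof}
Use $\mu\mc L$ with the invariant $\lambda\vec x.\ p\,\vec x\wedge\forall\vec y.(\mathrm{Cl}(\vec y)\imp\varphi)$. Its first premise follows from $\mu\mc R$ and the monotonicity of $B$, which is derived by induction on $B$. For $p=\nat$ this gives ordinary induction. The rule $\Delta\mc L$ for $\eq$ gives the substitution of equals and the axioms for $z$ and $s$. Induction then shows that $\mathit{plus}$ and $\mathit{times}$ define functions on $\nat$ with the usual recursion equations.
\end{proof}

Let $<_e$ be the $e$-th binary $\Sigma_1$ relation on the natural numbers. The theory $\Ar_1$ adds to $\Ar_0$ the clause
\[
\acc\ e\ x\ind\forall^N y.\ y<_e x\imp\acc\ e\ y
\]
in stratum $1$. We put $\WF(e):=\forall^N x.\ \acc\ e\ x$. By Lemma~\ref{lem:arith}, in any theory containing $\Ar_1$ the hypothesis $\WF(e)$ yields induction along $<_e$, and along its transitive closure, for all formulas without nominal constants.

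\subsection{The consistency sentences}

Code terms, formulas, theories and finite derivations by numbers in the usual way, drawing symbols from one fixed stock. Normalization of simply typed terms is primitive recursive, and its basic properties are provable in \HA. A ground formula is coded by a canonical representative of its $\approx$-class. We write $T$ also for the numeral of the code of $T$.

For a theory with code $\tau$, the relation $\prec$ is $\Sigma_1$, with an index $d(\tau)$ that is primitive recursive in $\tau$. Let $\Str_n(\tau)$ be the $\Pi_1$ formula saying that $\tau$ codes a theory of depth at most $n$ that satisfies (S2). Let $\Con(\tau)$ say that $\vdash\bot$ has no finite derivation in $\tau$. We define
\[
\Adm_n(\tau):=\Str_n(\tau)\wedge\WF(d(\tau)),\qquad\qquad
\CONS_n:=\forall^N\tau.\ \Adm_n(\tau)\imp\Con(\tau).
\]

The lower bound will hold even for restricted forms of $\CONS_n$. A \emph{family} is a primitive recursive set $\mc C$ of theories with the following closure property. A member containing $\Ar_0$ remains a member when we add new predicates with $\nabla$-free fixed-point clauses whose heads contain all the clause variables and have arguments built from $z$, $s$ and variables. We write $\CONS^{\mc C}_n$ for $\CONS_n$ with $\tau$ restricted to $\mc C$.

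The set of all theories is a family. So is the set of theories of \LDIN. These have no co-inductive clauses, and their heads are $\nabla$-free patterns containing all the clause variables.

\section{The ground logics \LDO{k}}
\label{sec:ground}

Throughout Sections~\ref{sec:ground}--\ref{sec:interp} we fix an admissible theory of depth at most $n$. We argue intuitionistically, since these sections will be formalized in Section~\ref{sec:upper}.

A \emph{ground sequent} $\Gamma\vdash C$ consists of a finite \emph{set} $\Gamma$ of ground formulas and a ground formula $C$. When we follow a path from a formula of a sequent, we keep track of its side: positive edges preserve the side and negative edges switch it. A ranked atom is \emph{critical} if it is inductive and on the left, or co-inductive and on the right. These are the positions in which \LDF\ uses an invariant.

A formula on a given side is \emph{$k$-low} if every critical atom reachable from it, by a path of length zero or more, has stratum at most $k$. A sequent is $k$-low if all its formulas are.

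\begin{definition}[The logics \LDO{k}]
For $k=0,\dots,n$ in turn, the relation $\Gamma\vdash_k C$ is defined inductively by the rules of Figure~\ref{fig:ground}, where $1\le j\le k$ and $P$ is a ranked atom of stratum $j$. The index sets are
\begin{align*}
|P|&=\{\Delta\mid \Delta\vdash P\text{ is $(j-1)$-low and }\Delta\vdash_{j-1}P\}&&\text{for inductive $P$,}\\
|P|&=\{(\Delta,E)\mid \Delta,P\vdash E\text{ is $(j-1)$-low and }\Delta,P\vdash_{j-1}E\}&&\text{for co-inductive $P$.}
\end{align*}
\end{definition}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Rule & Condition on $\Gamma\vdash C$ & Premises\\\hline
Ax & $C\in\Gamma$ & none\\
$\bigwedge\mc R$ & $C$ conjunctive & $\Gamma\vdash C'$ for all components $C'$ of $C$\\
$\bigvee\mc R$ & $C$ disjunctive or an inductive atom & $\Gamma\vdash C'$ for one component $C'$ of $C$\\
${\imp}\mc R$ & $C=A\imp B$ & $\Gamma,A\vdash B$\\
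$\bigwedge\mc L$ & $H\in\Gamma$ conjunctive or a co-inductive atom & $\Gamma,H'\vdash C$ for one component $H'$ of $H$\\
$\bigvee\mc L$ & $H\in\Gamma$ disjunctive & $\Gamma,H'\vdash C$ for all components $H'$ of $H$\\
${\imp}\mc L$ & $(A\imp B)\in\Gamma$ & $\Gamma\vdash A$ \ and \ $\Gamma,B\vdash C$\\
$\Omega^\mu_j$ & $P\in\Gamma$ inductive & $\Gamma,\Delta\vdash C$ for all $\Delta\in|P|$\\
$\Omega^\nu_j$ & $C=P$ co-inductive & $\Gamma,\Delta\vdash E$ for all $(\Delta,E)\in|P|$\\
$\mathrm{Cut}_j$ & none & $\Gamma\vdash P$ \ and \ $\Gamma,P\vdash C$
\end{tabular}
\caption{Rules of \LDO{k}, each with conclusion $\Gamma\vdash C$}
\label{fig:ground}
\end{figure}

The \emph{right rules} are $\bigwedge\mc R$, $\bigvee\mc R$ and ${\imp}\mc R$. The \emph{left rules} are $\bigwedge\mc L$, $\bigvee\mc L$, ${\imp}\mc L$ and $\Omega^\mu_j$; the displayed member of $\Gamma$ is their \emph{principal formula}. The first premises of ${\imp}\mc L$ and $\mathrm{Cut}_j$ are \emph{minor}. All other premises of left rules and of $\mathrm{Cut}_j$ are \emph{major}. Note that \LDO{0} has no cuts and no $\Omega$-rules.

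\begin{lemma}[Structural lemma]
\label{lem:struct}
\leavevmode
\begin{enumerate}
\item If $\Gamma\vdash_k C$, $\Gamma\subseteq\Gamma'$ and $k\le k'\le n$, then $\Gamma'\vdash_{k'}C$.
\item An atom of stratum $j$ is $j$-low on both sides. It is $(j-1)$-low on the side where it is not critical.
\item If the conclusion of a rule of \LDO{k} is $k$-low, then so are its premises.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is an induction on $\vdash_k$; the index sets depend on neither $\Gamma$ nor $k$. For (2), condition (S2) says that all reachable ranked atoms have stratum at most $j$. Those of stratum $j$ are of the same kind as the given atom and are reached by positive edges, so they lie on the same side. For (3), every new formula in a premise is reached by an edge from the conclusion, or is a cut atom of stratum at most $k$, or comes from an index set and is $(j-1)$-low.
\end{proof}

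We use part (1) without comment. In an induction on $\vdash_k$ we may assume that the premises are derivable, as well as that they satisfy the induction hypothesis.

\section{Cut elimination for \LDO{k}}
\label{sec:cut}

We first show that cuts on arbitrary formulas are admissible in \LDO{n}. This is the only place where (S1) is used. We then remove the cuts on ranked atoms from derivations of low sequents, one stratum at a time.

\subsection{Admissibility of cut}

Let $H$ be a ground formula other than a ranked atom. We say that $\Gamma$ \emph{introduces} $H$ if the premises of some right rule with conclusion $\Gamma\vdash H$ are derivable in \LDO{n}.

\begin{lemma}[Introduction lemma]
\label{lem:intro}
Suppose that $H$ is not a ranked atom and $\Gamma\vdash_n H$. If $\Gamma'\vdash_n C$ for every $\Gamma'\supseteq\Gamma$ that introduces $H$, then $\Gamma\vdash_n C$.
\end{lemma}
\begin{proof}
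Fix $H$ and $C$, and use induction on $\Gamma\vdash_n H$. The last rule is not $\Omega^\nu_j$. If it is a right rule, then $\Gamma$ itself introduces $H$.

\case{Axiom} Here $H\in\Gamma$. If $H$ is conjunctive or an implication, then $\Gamma$ introduces $H$, by the left rule for $H$ and axioms. If $H$ is disjunctive, then $\Gamma,H'$ introduces $H$ for each component $H'$. So $\Gamma,H'\vdash_n C$ for all $H'$, and $\bigvee\mc L$ applies.

\case{Left rules and cuts} Each major premise has the form $\Gamma_1\vdash H$ with $\Gamma_1\supseteq\Gamma$, and the induction hypothesis gives $\Gamma_1\vdash_n C$. Apply the same rule to these sequents and to the minor premise, if there is one.
\end{proof}

\begin{lemma}[Cut lemma]
\label{lem:cut}
If $\Gamma\vdash_n F$ and $\Gamma,F\vdash_n C$, then $\Gamma\vdash_n C$.
\end{lemma}
\begin{proof}
We use induction on $F$ along $\prec$, for all $\Gamma$ and $C$ at once. Let $R$ be the set of formulas reachable from $F$ by zero or more positive edges. If $(A\imp B)\in R$ then $A\prec F$, so cuts on $A$ are admissible.

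Say that $\Gamma$ \emph{covers} $\Theta$ if every $H\in\Theta\setminus\Gamma$ belongs to $R$ and satisfies $\Gamma\vdash_n H$. In that case every superset of $\Gamma$ covers $\Theta$, and $\Gamma,\Delta$ covers $\Theta,\Delta$. It suffices to prove the following, and to take $\Theta=\Gamma,F$:
\begin{equation}
\label{eq:cover}
\text{if $\Theta\vdash_n C$, then $\Gamma\vdash_n C$ for every $\Gamma$ that covers $\Theta$.}
\end{equation}
We use a subordinate induction on $\Theta\vdash_n C$.

\case{Axiom} Either $C\in\Gamma$, or $\Gamma\vdash_n C$ by the definition of covering.

\case{Right rules, $\Omega^\nu_j$ and cuts} Each premise has the form $\Theta,\Delta\vdash C'$. The induction hypothesis gives $\Gamma,\Delta\vdash_n C'$, and we apply the same rule.

\case{Left rules} Let $H\in\Theta$ be the principal formula. The previous argument, applied to $\Gamma,H$, gives $\Gamma,H\vdash_n C$. This finishes the proof if $H\in\Gamma$. Otherwise $H\in R$ and $\Gamma\vdash_n H$. If $H$ is a ranked atom, we finish with $\mathrm{Cut}_j$. If not, by Lemma~\ref{lem:intro} it is enough to derive $\Gamma'\vdash C$ for each $\Gamma'\supseteq\Gamma$ that introduces $H$.
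\begin{itemize}
\item If $H$ is conjunctive, the premise is $\Theta,H'\vdash C$ for some component $H'$. We have $H'\in R$ and $\Gamma'\vdash_n H'$. So $\Gamma'$ covers $\Theta,H'$, and the induction hypothesis applies.
\item If $H$ is disjunctive, then $\Gamma'\vdash_n H'$ for some component $H'$. There is a premise $\Theta,H'\vdash C$, and we conclude in the same way.
\item If $H=A\imp B$, then $\Gamma',A\vdash_n B$. The induction hypothesis for the minor premise gives $\Gamma'\vdash_n A$. A cut on $A\prec F$ gives $\Gamma'\vdash_n B$. So $\Gamma'$ covers $\Theta,B$, and the induction hypothesis for the major premise applies.\qedhere
\end{itemize}
\end{proof}

The positive edges inside $R$ need not be well founded. This causes no difficulty, because the subordinate induction is on the derivation that uses the cut formulas.

\subsection{Collapsing}

\begin{lemma}[Collapsing lemma]
\label{lem:collapse}
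Let $1\le k\le n$. If $\Gamma\vdash_k C$ and this sequent is $(k-1)$-low, then $\Gamma\vdash_{k-1}C$.
\end{lemma}
\begin{proof}
Call $\Gamma\vdash C$ a \emph{residue} of $\Theta\vdash E$ if it is $(k-1)$-low and
\begin{enumerate}
\item[(i)] every $H\in\Theta\setminus\Gamma$ is an inductive atom of stratum $k$ with $\Gamma\vdash_{k-1}H$, and
\item[(ii)] either $E=C$, or $E$ is a co-inductive atom of stratum $k$ with $\Gamma,E\vdash_{k-1}C$.
\end{enumerate}
A $(k-1)$-low sequent is a residue of itself. We show by induction on $\Theta\vdash_k E$ that every residue $\Gamma\vdash C$ is derivable in \LDO{k-1}. By lowness, $\Gamma$ contains no inductive atom of stratum $k$, and $C$ is not a co-inductive atom of stratum $k$. The residues named below are low by Lemma~\ref{lem:struct}(2,3).

\case{Axiom} Here $E\in\Theta$. If $E=C$, use Ax when $E\in\Gamma$, and (i) otherwise. If the second alternative of (ii) holds, then $E\in\Gamma$ by (i), so $\Gamma,E\vdash_{k-1}C$ is the required statement.

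\case{Right rules, and $\Omega^\nu_j$ with $j<k$} The formula $E$ is not a co-inductive atom of stratum $k$, so $E=C$. Each premise $\Theta,\Delta\vdash E'$ has the residue $\Gamma,\Delta\vdash E'$. Apply the induction hypothesis and the same rule.

\case{Left rules other than $\Omega^\mu_k$, and $\mathrm{Cut}_j$ with $j<k$} The principal formula, if there is one, lies in $\Gamma$ by (i). A major premise $\Theta,\Delta\vdash E$ has the residue $\Gamma,\Delta\vdash C$. A minor premise $\Theta\vdash A$ has the residue $\Gamma\vdash A$. Again apply the induction hypothesis and the same rule.

\case{$\Omega^\mu_k$ on $P$} By (i), $\Gamma\vdash_{k-1}P$. This sequent is $(k-1)$-low, so $\Gamma\in|P|$. Hence $\Theta,\Gamma\vdash E$ is a premise, and $\Gamma\vdash C$ is a residue of it.

\case{$\Omega^\nu_k$ on $P=E$} By (ii), $\Gamma,P\vdash_{k-1}C$. This sequent is $(k-1)$-low, so $(\Gamma,C)\in|P|$. Hence $\Theta,\Gamma\vdash C$ is a premise, and $\Gamma\vdash C$ is a residue of it.

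\case{$\mathrm{Cut}_k$ on an inductive $P$} The premise $\Theta\vdash P$ has the residue $\Gamma\vdash P$, so $\Gamma\vdash_{k-1}P$. This makes $\Gamma\vdash C$ a residue of the other premise $\Theta,P\vdash E$.

\case{$\mathrm{Cut}_k$ on a co-inductive $P$} The premise $\Theta,P\vdash E$ has the residue $\Gamma,P\vdash C$, so $\Gamma,P\vdash_{k-1}C$. This makes $\Gamma\vdash C$ a residue of the other premise $\Theta\vdash P$.
\end{proof}

\section{Interpreting \LDF\ in \LDO{n}}
\label{sec:interp}

\subsection{Invariants}

The ground logics have no rules that mention invariants. The next lemma recovers them.

\begin{lemma}[Invariant lemma]
\label{lem:inv}
Let $p$ have operator $B$, let $S$ be an invariant, and let $\vec t$ be ground.
\begin{enumerate}
\item If $p$ is inductive and $B\,S\,\vec u\vdash_n S\,\vec u$ for all ground $\vec u$, then $p\,\vec t\vdash_n S\,\vec t$.
\item If $p$ is co-inductive and $S\,\vec u\vdash_n B\,S\,\vec u$ for all ground $\vec u$, then $S\,\vec t\vdash_n p\,\vec t$.
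\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $p=\nat$, and use induction on the size of $t$. By $\bigvee\mc L$ and Lemma~\ref{lem:cut} it suffices to derive $B\,\nat\,t\vdash B\,S\,t$. Two uses of $\bigvee\mc L$ leave the hypothesis $\eq\ t\ z$, which is a disjunct of $B\,S\,t$, and the hypotheses $\eq\ t\ (s\,u)\wedge\nat\ u$ for ground $u$. If $t\ne s\,u$, the equation has no body, and $\bigwedge\mc L$ and $\bigvee\mc L$ close the branch. If $t=s\,u$, the induction hypothesis gives $\nat\ u\vdash_n S\,u$, from which the second disjunct of $B\,S\,t$ follows.

Now let $p$ be ranked, of stratum $j$. Take a new predicate symbol $\xi$ of the type of $p$. A \emph{template} is a ground formula $K$ in which $\xi$ may occur, but only strictly positively. It is \emph{proper} if $\xi$ does occur. We write $K[p]$ and $K[S]$ for the results of substituting for $\xi$. By (S2), each $B\,\xi\,\vec u$ is a template. We use two facts.
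\begin{enumerate}
\item[(a)] Let $K$ be compound and let $Q$ be $p$ or $S$. Then $K[Q]$ has the same outermost symbol as $K$. If $K=A\imp K'$, then $K[Q]=A\imp K'[Q]$. Otherwise the components of $K[Q]$ are exactly the $K'[Q]$ for the components $K'$ of $K$. For $\nabla$ this holds because $Q$ has no nominal constants.
\item[(b)] If $K$ is proper, a path of positive edges leads from $K[p]$ to an atom of $p$.
\end{enumerate}

\case{Inductive case} We show by induction on $\vdash_{j-1}$ that, for every template $K$,
\begin{equation}
\label{eq:mu}
\text{if $\Delta\vdash_{j-1}K[p]$ and this sequent is $(j-1)$-low, then $\Delta\vdash_n K[S]$.}
\end{equation}
The premises of the last rule are $(j-1)$-low by Lemma~\ref{lem:struct}(3). We may assume that $K$ is proper. The last rule is not Ax, since by (b) the formula $K[p]$ is not $(j-1)$-low on the left. It is not an $\Omega^\nu$-rule, since $K[p]$ is not a co-inductive atom.

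For a left rule or a cut, apply the induction hypothesis to the major premises and repeat the rule. For a right rule with $K$ compound, use (a), the induction hypothesis and the same rule. For a right rule with $K=\xi\,\vec u$, the premise is $\Delta\vdash B\,p\,\vec u$. The induction hypothesis gives $\Delta\vdash_n B\,S\,\vec u$, and Lemma~\ref{lem:cut} with the assumption on $S$ gives $\Delta\vdash_n S\,\vec u$.

Taking $K=\xi\,\vec t$ in (\ref{eq:mu}) gives $\Delta\vdash_n S\,\vec t$ for every $\Delta\in|p\,\vec t\,|$. The rule $\Omega^\mu_j$ now yields $p\,\vec t\vdash_n S\,\vec t$.

\case{Co-inductive case} Say that $\Gamma$ \emph{replaces} $\Theta$ if every member of $\Theta$ is $K[p]$ for some template $K$ with $K[S]\in\Gamma$. Then $\Gamma,\Delta$ replaces $\Theta,\Delta$, because every ground formula is a template. We show by induction on $\vdash_{j-1}$ that
\begin{equation}
\label{eq:nu}
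\text{if $\Theta\vdash_{j-1}E$, this sequent is $(j-1)$-low, and $\Gamma$ replaces $\Theta$, then $\Gamma\vdash_n E$.}
\end{equation}
For Ax we have $E=K[p]$ with $K[S]\in\Gamma$. Since $E$ is $(j-1)$-low on the right, (b) shows that $K$ is not proper. So $E\in\Gamma$. For a right rule, an $\Omega^\nu$-rule or a cut, apply the induction hypothesis to the premises and repeat the rule.

Consider a left rule with principal formula $K[p]$, where $K[S]\in\Gamma$. If $K$ is not proper, we again repeat the rule. If $K$ is proper and compound, each major premise $\Theta,K'[p]\vdash E$ gives $\Gamma,K'[S]\vdash_n E$, and a minor premise $\Theta\vdash A$ gives $\Gamma\vdash_n A$. By (a) the same rule applies to $K[S]$. If $K=\xi\,\vec u$, the premise is $\Theta,B\,p\,\vec u\vdash E$, and the induction hypothesis gives $\Gamma,B\,S\,\vec u\vdash_n E$. As $S\,\vec u\in\Gamma$, Lemma~\ref{lem:cut} and the assumption on $S$ give $\Gamma\vdash_n E$.

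By (\ref{eq:nu}) we have $S\,\vec t,\Delta\vdash_n E$ for every $(\Delta,E)\in|p\,\vec t\,|$. The rule $\Omega^\nu_j$ now yields $S\,\vec t\vdash_n p\,\vec t$.
\end{proof}

\subsection{Grounding and consistency}

\begin{lemma}[Grounding lemma]
\label{lem:ground}
If $\mc X;\Gamma\vdash C$ is derivable in \LDF, then $\Gamma\sub\delta\vdash_n C\sub\delta$ for every ground substitution $\delta$ for $\mc X$.
\end{lemma}
\begin{proof}
We use induction on the derivation, for all $\delta$ at once. The axiom and the propositional rules translate to the corresponding rules of Figure~\ref{fig:ground}. Weakening and contraction follow from Lemma~\ref{lem:struct}(1) and the use of sets. Multicut follows from Lemma~\ref{lem:cut}.

\case{$\forall\mc R$ and $\exists\mc L$} Choose $\pi$ moving $\vec c$ away from $\supp(\delta)$. The components of the instantiated principal formula are $((\pi D)\delta)[t/x]$ for ground $t$. Given $t$, extend $\delta$ to $\delta'$ by sending $y$ to the $\lambda$-abstraction of $t$ over the constants $\pi\vec c$. Then $\pi\vec c$ is still disjoint from $\supp(\delta')$, so
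\[
(D[y\,\vec c/x])\sub{\delta'}\approx((\pi D)\delta)[t/x].
\]
The other formulas do not contain $y$. So the induction hypothesis for $\delta'$ gives the premise of $\bigwedge\mc R$ or $\bigvee\mc L$ that belongs to $t$.

\case{$\forall\mc L$, $\exists\mc R$, $\nabla\mc L$, $\nabla\mc R$, $\Delta\mc R$, $\mu\mc R$ and $\nu\mc L$} Let $F$ be the principal formula and $F'$ the formula that replaces it in the premise. Choose a single $\pi$ that moves all nominal constants of the inference away from $\supp(\delta)$, including those of the witness term, of $a$, or of $\rho$ and $\vec c$ in $\Delta\mc R$. Applying $\pi$ and then $\delta$ preserves the freshness conditions. So $(\pi F')\delta$ is a component of $(\pi F)\delta$, and for $\nabla$ it is the only one. We conclude by $\bigwedge\mc L$, $\bigvee\mc R$ or $\bigwedge\mc R$.

\case{$\Delta\mc L$} For each body $E$ of $A\sub\delta$, take $(\mc Z,\theta,B')$ and $\delta'$ as in (\ref{eq:cases}). The induction hypothesis for that premise and $\delta'$ gives $\Gamma\sub\delta,E\vdash_n C\sub\delta$. We conclude by $\bigvee\mc L$.

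\case{$\mu\mc L$ and $\nu\mc R$} The first premise has no nominal constants. So its induction hypothesis, for the substitutions $[\vec u/\vec x]$, is the assumption of Lemma~\ref{lem:inv}. Cut the conclusion of that lemma against the induction hypothesis for the second premise, using Lemma~\ref{lem:cut}.
\end{proof}

\begin{theorem}[Consistency of \LDF]
\label{thm:con}
In an admissible theory, $\vdash\bot$ has no derivation, finite or infinite.
\end{theorem}
\begin{proof}
A derivation would give $\vdash_n\bot$ by Lemma~\ref{lem:ground}. This sequent is $0$-low, so $n$ applications of Lemma~\ref{lem:collapse} give $\vdash_0\bot$. But no rule of \LDO{0} has this conclusion, since the context is empty and $\bot$ has no components.
\end{proof}

\section{Formalizing the proof at depth $n+1$}
\label{sec:upper}

Fix $n$. The theory $\M_n$ extends $\Ar_1$ by inductive predicates $\der_0,\dots,\der_n$, with $r(\der_k)=k+1$. The atom $\der_k\ \tau\ \sigma$ is to say that the ground sequent $\sigma$ is derivable in \LDO{k} over the theory $\tau$. Its unfolding is a disjunction with one disjunct for each rule of Figure~\ref{fig:ground}. For example, the disjunct for $\Omega^\mu_j$ is
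\begin{align*}
\exists^N\Gamma,C,P.\ \ &\sigma=\code{\Gamma\vdash C}\ \wedge\ P\in\Gamma\ \wedge\ \text{``$P$ is inductive of stratum $j$ in $\tau$''}\ \wedge\\
&\forall^N\Delta.\ \bigl(\text{``$\Delta\vdash P$ is $(j-1)$-low in $\tau$''}\wedge\der_{j-1}\ \tau\ \code{\Delta\vdash P}\bigr)\imp\der_k\ \tau\ \code{\Gamma,\Delta\vdash C}.
\end{align*}
Coding functions in argument positions are eliminated with existential quantifiers. All side conditions are arithmetical: being a component is $\Sigma_1$, and being low is $\Pi_1$.

In every disjunct $\der_k$ is strictly positive, and the only other ranked predicates are the $\der_i$ with $i<k$. So $\M_n$ is strictly stratified and admissible, and it has depth $n+1$. Its clauses use neither $\nabla$ nor co-induction, and its only term constants are $z$ and $s$.

\begin{theorem}[Upper bound]
\label{thm:upper}
For every $n\ge0$, the strictly stratified theory $\M_n$ of depth $n+1$ proves $\CONS_n$.
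\end{theorem}
\begin{proof}
By Lemma~\ref{lem:arith}, $\M_n$ supports intuitionistic first-order reasoning with the axioms of \HA, the closure conditions of $\acc$ and the $\der_k$, and their induction schemes. Induction, including ordinary induction, is available for all first-order formulas built from these predicates, with parameters. We assume $\Adm_n(\tau)$ and follow Sections~\ref{sec:ground}--\ref{sec:interp}, reading $\Gamma\vdash_k C$ as $\der_k\ \tau\ \code{\Gamma\vdash C}$. Three things have to be checked.

\case{Statements} Every lemma and every auxiliary claim is such a first-order formula. The quantifiers range over terms, formulas, templates, finite sets, substitutions, paths and finite derivations, all of which are coded by numbers. The only infinite sets mentioned are sets of components, the sets $|P|$, and the set $R$ of Lemma~\ref{lem:cut}. Each is defined by a formula with parameters. Since $n$ is fixed, a reference to $\vdash_{j-1}$ with $j=r(p)$ is a distinction between $n$ cases.

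\case{Inductions} Lemmas~\ref{lem:struct}(1), \ref{lem:intro} and~\ref{lem:collapse}, and the claims (\ref{eq:cover}), (\ref{eq:mu}) and (\ref{eq:nu}), are inductions on some $\der_k$. The outer induction of Lemma~\ref{lem:cut} runs along $\prec$, for the single formula
\[
\forall^N\Gamma,C.\ \der_n\ \tau\ \code{\Gamma\vdash F}\wedge\der_n\ \tau\ \code{\Gamma,F\vdash C}\imp\der_n\ \tau\ \code{\Gamma\vdash C}.
\]
It is supplied by $\WF(d(\tau))$. The remaining inductions are on the size of a term, a formula or a finite derivation. In the last of these, which proves Lemma~\ref{lem:ground}, condition (\ref{eq:cases}) is available by our assumption on the unification procedure. The $n$ applications of Lemma~\ref{lem:collapse} are written out one after another.

\case{Case distinctions} We distinguished cases on the last rule of a derivation, and on the alternatives in (ii) of Lemma~\ref{lem:collapse}. Both are given disjunctions. We also distinguished cases on the shape of a formula or a path, membership in a finite set, equality of terms, comparison of strata, and occurrence of $\xi$. These are primitive recursive. We never decided whether a sequent is derivable or low, or whether one formula is reachable from another.

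\medskip
The proof of Theorem~\ref{thm:con} therefore yields $\Con(\tau)$ in $\M_n$.
\end{proof}

Two variants bring the formal statement closer to that of \cite{Gue26}. First, for theories with at most $n$ ranked predicates, all inductive, condition (S2) can be dropped from the hypothesis. The proof of Lemma~\ref{lem:level} finds suitable strata from boundedly many instances of excluded middle, and these may be assumed because $\Con(\tau)$ is a negation. Second, infinitely branching derivability in \LDIN\ is a strictly positive inductive definition over arithmetic. If we add it to $\M_n$ in stratum $1$, Lemma~\ref{lem:ground} can be proved by induction on it, and the depth does not change.

\section{Incompleteness at depth $n$}
\label{sec:lower}

We now construct clauses that make a theory prove its own admissibility. Their dependencies follow a prescribed relation, and they let the theory derive induction along that relation.

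\subsection{Clauses that yield induction}

Let $T$ contain $\Ar_0$, let $e$ be a number, and let $\varphi(x)$ be a formula of $T$ without nominal constants whose only free variable is at most $x:\mathit{nt}$. Write $<$ for the transitive closure of $<_e$.

Weak stratification ignores guards in the body of a clause. We must therefore test $y<x$ by matching against heads. Since $<$ is $\Sigma_1$, there is a deterministic register machine \cite{Min67} of which \HA\ proves the following. Started in state $0$ on $(x,y,0,\dots,0)$, it halts if and only if $y<x$, and it then has $y$ in its first register. We arrange that it begins by moving the contents of the first two registers, one unit at a time, into other registers.

Introduce a new predicate $q_a$ for each state $a$, with one argument for each register, and a new unary predicate $\lob$. An increment of register $i$, a test-and-decrement of register $i$, and the halting state $h$ give the first three lines below.
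\begin{align*}
q_a\ \vec X&\defn q_b\ \vec X[s\,X_i/X_i]\\
q_a\ \vec X[z/X_i]&\defn q_b\ \vec X[z/X_i] \qquad\qquad q_a\ \vec X[s\,X_i/X_i]\defn q_c\ \vec X\\
q_h\ \vec X&\defn\lob\ X_1\\
\lob\ X&\defn\bigl(\forall^N y.\ y<X\imp q_0\ X\ y\ z\cdots z\bigr)\imp\varphi(X)
\end{align*}
Let $T[e,\varphi]$ be $T$ with these fixed-point clauses added. It has the same terms, ranked predicates and depth as $T$. Every finite derivation in $T$ is one in $T[e,\varphi]$.

\begin{lemma}[L\"ob lemma]
\label{lem:lob}
If $T$ proves $\forall^N x.\ (\forall^N y.\ y<x\imp\varphi(y))\imp\varphi(x)$, then $T[e,\varphi]$ proves $\forall^N x.\ \varphi(x)$.
\end{lemma}
\begin{proof}
We reason in $T[e,\varphi]$, with all variables restricted to $\nat$. Every number is zero or a successor. So $\Delta\mc L$ and $\Delta\mc R$ show that the atom describing a machine configuration is equivalent to the atom describing the next one. If $y<x$, there is a halting run on $(x,y,0,\dots,0)$, and induction along the run shows that $q_0\ x\ y\ z\cdots z$ is equivalent to $\lob\ y$. Writing $\Box x$ for $\forall^N y.\ y<x\imp\lob\ y$, we obtain
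\begin{equation}
\label{eq:lob}
\lob\ x\quad\text{if and only if}\quad\Box x\imp\varphi(x).
\end{equation}
Assume $\Box x$, and let $y<x$. Then $\lob\ y$ holds, and $\Box y$ holds by transitivity, so (\ref{eq:lob}) gives $\varphi(y)$. The hypothesis of the lemma now gives $\varphi(x)$. We have shown $\Box x\imp\varphi(x)$ for every $x$. By (\ref{eq:lob}), $\lob\ x$ holds for every $x$. Hence $\Box x$ holds for every $x$, and so does $\varphi(x)$.
\end{proof}

\subsection{Stratification of the new clauses}

\begin{lemma}[Extension lemma]
\label{lem:ext}
If $T$ is admissible and $<_e$ is well founded, then $T[e,\varphi]$ is admissible. Moreover, for every $n$, the theory $\Ar_1$ proves
\[
\Adm_n(T)\wedge\WF(e)\imp\Adm_n(T[e,\varphi]).
\]
\end{lemma}
\begin{proof}
We give one intuitionistic argument, which uses only arithmetic and induction on accessibility, and so proves both statements. Call a ground formula \emph{old} if it contains none of the new predicates. The edges that leave an old formula are the same in both theories and lead to old formulas. All ranked atoms are old, so (S2) is preserved.

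For (S1) we show that every ground formula is accessible for the relation $\prec$ of $T[e,\varphi]$. Old formulas are accessible, by induction along the relation $\prec$ of $T$. We make two observations.
\begin{enumerate}
\item[(a)] A formula $F$ is accessible if the targets of all its edges are. Indeed, any $G\prec F$ is the target of a negative edge from $F$, or satisfies $G\prec F'$ for the target $F'$ of a positive edge.
\item[(b)] A ground atom $q_a\,\vec t$ has at most one body, which is another such atom or an atom $\lob\ v$. So if $G\prec q_a\,\vec t$, then this chain of bodies ends in some $\lob\ v$, and $G\prec\lob\ v$. Thus $q_a\,\vec t$ is accessible provided that any atom $\lob\ v$ ending its chain is.
\end{enumerate}
In the body of $\lob\ t$, the guards and the formula $\varphi(t)$ are old. By (a), $\lob\ t$ is therefore accessible if $q_0\ t\ u\ z\cdots z$ is accessible for all ground $u$.

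Suppose that the chain from $q_0\ t\ u\ z\cdots z$ ends in $\lob\ v$. The machine first removes $s$ from $t$ and from $u$ until it finds $z$, and no clause applies if it finds any other term. So $t$ and $u$ are numerals, say for $x$ and $y$. The chain is then a halting run of the machine, whence $y<x$ and $v=u$. By (b) and induction along $<$, the atom $\lob\ t$ is accessible for every numeral $t$. If $t$ is not a numeral, no such chain ends in a $\lob$ atom, and $\lob\ t$ is again accessible.

By (b), all atoms $q_a\,\vec t$ are now accessible. Hence all ground atoms are. By (a) and induction on the number of logical symbols, so are all ground formulas.
\end{proof}

\begin{lemma}[Self-certification lemma]
\label{lem:self}
Let $T$ be an admissible theory of depth at most $n$ that contains $\Ar_1$. There is an $e$ such that $T^+:=T[e,\acc\ e\ x]$ is admissible and proves $\Adm_n(T^+)$.
\end{lemma}
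\begin{proof}
Choose $e$ so that, provably in \HA, $y<_e x$ holds if and only if $y<_{d(T)}x$ or some path violates (S2) in $T$. This is a $\Sigma_1$ condition. As $T$ is admissible, $<_e$ is in fact $<_{d(T)}$ and is well founded. So $T^+$ is admissible by Lemma~\ref{lem:ext}.

The formula $\acc\ e\ x$ satisfies the hypothesis of Lemma~\ref{lem:lob}, by $\mu\mc R$. Hence $T^+$ proves $\WF(e)$. It then proves $\WF(d(T))$, because $<_{d(T)}$ is contained in $<_e$. It also proves $\Str_n(T)$, because a violation of (S2) would give $0<_e0$, which contradicts $\acc\ e\ 0$. Thus $T^+$ proves $\Adm_n(T)\wedge\WF(e)$, and Lemma~\ref{lem:ext} gives $\Adm_n(T^+)$.
\end{proof}

\subsection{The lower bound}

We use G\"odel's second incompleteness theorem in L\"ob's form \cite{Lob55}, whose proof is intuitionistic. Suppose that a system includes \HA\ and has a provability predicate $\Pr$ that satisfies three conditions:
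\begin{itemize}
\item if the system proves $F$, then it proves $\Pr\code F$;
\item it proves $\Pr\code{F\imp G}\wedge\Pr\code F\imp\Pr\code G$;
\item it proves $\Pr\code F\imp\Pr\code{\Pr\code F}$.
\end{itemize}
Then the system is inconsistent if it proves $\Pr\code\bot\imp\bot$. Finite derivability in a theory containing $\Ar_0$ is a $\Sigma_1$ predicate that satisfies these conditions for the usual reasons. The first is $\Sigma_1$-completeness, the second follows from the cut rule, and the third is formalized $\Sigma_1$-completeness.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\mc C$ be a family, and let $T\in\mc C$ be an admissible theory of depth at most $n$ that contains $\Ar_1$. Then $T$ does not prove $\CONS^{\mc C}_n$. Consequently, no admissible $T\in\mc C$ containing $\Ar_1$ proves $\forall^N n.\ \CONS^{\mc C}_n$.
\end{theorem}
\begin{proof}
Suppose that $T$ proves $\CONS^{\mc C}_n$, and let $T^+$ be given by Lemma~\ref{lem:self}. Then $T^+$ proves $\CONS^{\mc C}_n$ and $\Adm_n(T^+)$. It belongs to $\mc C$, and it proves this primitive recursive fact. So $T^+$ proves $\Con(T^+)$, and it is inconsistent by G\"odel's theorem. This contradicts Theorem~\ref{thm:con}, since $T^+$ is admissible. For the last claim, instantiate $n$ with the depth of $T$.
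\end{proof}

Take $\mc C$ to be the theories of \LDIN. Then no stratified theory of \LDIN\ has a finite derivation of the consistency theorem of \cite{Gue26}, expressed with $\acc$. The obstacle lies in the statement, so it applies to every method of proof. It also applies to any other formal rendering of ``$\tau$ is stratified'' that the theory can derive from $\Adm_n(\tau)$.

\section{Applications}
\label{sec:applications}

\subsection{The depth hierarchy}

The two bounds together give the exact depth needed.

\begin{corollary}[Hierarchy theorem]
Some admissible theory of depth at most $m$ containing $\Ar_1$ proves $\CONS_n$ if and only if $m>n$. When $m>n$, the theory can be taken to be strictly stratified.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for the family of all theories.
\end{proof}

Thus weakly stratified clauses, however high their levels, cannot in general replace one stratum of inductive definitions.

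\subsection{Individual consistency statements}

The lower bound depends on the quantifier over theories. Single instances need no ranked predicates at all.

\begin{corollary}
\label{cor:turing}
Every true $\Pi_1$ sentence is provable in some admissible theory of \LDIN\ of depth $0$. In particular this holds for $\Con(T)$ whenever $T$ is admissible.
\end{corollary}
\begin{proof}
Let $\psi=\forall^N w.\ \psi_0(w)$ be true, with $\psi_0$ primitive recursive. Let $y<_e x$ hold if and only if $\psi$ has a counterexample. This relation is empty, so $\Ar_0[e,\psi]$ is admissible by Lemma~\ref{lem:ext}.

To apply Lemma~\ref{lem:lob}, reason in $\Ar_0$ and assume that $\psi$ holds if some $y<x$ exists. A counterexample to $\psi$ would give $0<x$ and hence $\psi$, which is absurd. Since $\psi_0$ is decidable, $\psi$ follows. So $\Ar_0[e,\psi]$ proves $\psi$.
\end{proof}

\subsection{Arithmetical consequences}

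The upper bound extends from consistency to statements of termination.

\begin{corollary}
Let $T$ contain $\Ar_0$ and have depth at most $n$. If $T$ proves a $\Pi_2$ sentence $\psi$, then $\M_n$ proves $\Adm_n(T)\imp\psi$.
\end{corollary}
\begin{proof}
Let $\psi=\forall^N x\exists^N y.\ \psi_0(x,y)$, with $\psi_0$ primitive recursive. Reason in $\M_n$, assume $\Adm_n(T)$, and fix $x$, with numeral $\bar x$. The theory $T$ proves $\exists^N y.\ \psi_0(\bar x,y)$. This formula is $0$-low, so it is derivable in \LDO{0} by Lemmas~\ref{lem:ground} and~\ref{lem:collapse}.

With an empty context, only right rules of \LDO{0} apply. Hence $\vdash_0\nat\ t$ and $\vdash_0\psi_0(\bar x,t)$ for some ground $t$. For the same reason, induction on the size of $t$ shows that $t$ is a numeral $\bar y$. If $\psi_0(x,y)$ were false, $T$ would prove $\psi_0(\bar x,\bar y)\imp\bot$. Lemmas~\ref{lem:ground} and~\ref{lem:cut} would then give $\vdash_n\bot$, which the proof of Theorem~\ref{thm:con} excludes. So $\psi_0(x,y)$ holds.
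\end{proof}

\section{Related and future work}
\label{sec:related}

The reduction of consistency to a ground logic is due to Tiu \cite{Tiu12}. Guermond and Nadathur \cite{GN25} extended it to strictly stratified inductive definitions, and Guermond \cite{Gue26} treated these together with nabla. More recently, Guermond and Nadathur \cite{GN26} have proposed an induction rule for definitions that are only ground stratified. Baelde and Nadathur \cite{BN12} justify logical relations by a different route, through rewriting and reducibility candidates. To our knowledge, the depth needed to prove such a consistency theorem inside a logic of definitions had not been determined.

The $\Omega$-rule and collapsing are due to Buchholz \cite{BFPS81}. Our ordinal-free use of them is close to the work of Altenkirch and Coquand \cite{AC01}, Aehlig \cite{Ae05} and especially Terui \cite{Ter18}, who indexes the premises by contexts and formalizes cut elimination for parameter-free second-order logics in theories of inductive definitions. That strictly positive fixed points are inexpensive in intuitionistic logic is known from R\"uede and Strahm \cite{RS02} and Arai \cite{Ar11}. What we add is the combination of the two arguments, uniformly in a transfinite stratification that may be interleaved with inductive and co-inductive strata, and the exact count of the strata used.

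The argument of Lemma~\ref{lem:lob} is L\"ob's \cite{Lob55}. It also underlies Nakano's guarded fixed-point combinator \cite{Nak00}. Visser \cite{Vis89} showed that hierarchies of truth definitions cannot descend forever, and Enayat and Pakhomov \cite{EP19} used a form of this fact to derive induction from axioms for truth. Corollary~\ref{cor:turing} is an analogue of Turing's completeness theorem for ordinal logics \cite{Tur39}. The last step of Theorem~\ref{thm:lower} parallels a proof given by Towsner and Walsh \cite[Theorem 2.9]{TW24}, and credited there to a referee, that no $\Sigma^1_1$-sound, $\Pi^1_1$-definable extension of $\mathsf{ATR}_0$ proves its own $\Sigma^1_1$-soundness. That proof adds a true $\Pi^1_1$ sentence as an axiom. In a logic of definitions one may add only clauses, and Lemma~\ref{lem:self} shows that weakly stratified clauses are enough.

Several questions remain. First, our lower bound concerns finite derivations, and we have not studied what infinitely branching derivations can prove about the family. Second, our ground logics differ from that of \cite{Gue26}. We have not determined the depth needed for the cut admissibility theorem of that paper, and we make no claim about cut elimination for \LDF\ itself. Finally, Section~\ref{sec:upper} suggests that the theorem for all depths needs only a single predicate $\der\ k$, inductive in each $k$ and stratified by $k$. It would be interesting to know whether the rule of \cite{GN26} supports this definition, and so permits a machine-checked proof of $\forall^N n.\ \CONS_n$.

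\end{document}
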